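# Multinomial Logit Bandit with Exact Optimism: Item Switches and Dynamic $k$-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** AT-DUCB (Dong et al., 2020) is an anytime algorithm for the multinomial logit bandit that always offers an exactly optimal assortment for its upper confidence bounds. Its authors bounded its item switching cost by $O(N^{1.5}\log T)$ and asked whether the true cost is governed by planar $k$-sets. We show that it is. Our main theorem transfers $k$-set bounds from fixed lines to lines that are replaced over time. With Gu's recent $k$-set bound, it gives $O_\delta(NK^\delta\log T)$ item switches for every $\delta>0$. Dey's 1998 bounds alone give every $\delta>1/4$. The same theorem bounds the $k$-level of $n$ line *segments* by $O_\delta(nk^\delta\alpha(n))$. We also give stochastic instances on which AT-DUCB makes $Ne^{\Omega(\sqrt{\log N})}$ item switches within a polynomial horizon, so no bound $N\,\mathrm{polylog}(NT)$ holds. Under matroid constraints, the exponent of $N$ is exactly $4/3$.

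## 1. Introduction

In the MNL-bandit problem a seller has $N$ items. Item $i$ carries a known reward $r_i\in[0,1]$ and an unknown preference weight $v_i\in[0,1]$. At time $t$ the seller offers an assortment $S_t\subseteq[N]$ of at most $K\le N$ items. The customer buys $i\in S_t$ with probability $v_i/(1+\sum_{j\in S_t}v_j)$, and otherwise buys nothing. An assortment $S$ therefore earns, in expectation,
$$R(S,\boldsymbol v)=\frac{\sum_{i\in S}r_iv_i}{1+\sum_{i\in S}v_i}.$$
The seller must learn $\boldsymbol v$ while competing with the best assortment over $T$ steps.

Every product moved on or off a shelf takes work. Dong, Li, Zhang and Zhou (2020) measure this work by the *item switching cost*
$$\Psi_T^{(\mathrm{item})}=\sum_{t=1}^T|S_t\oplus S_{t+1}|,$$
where $\oplus$ is the symmetric difference.

Their algorithm AT-DUCB keeps an upper confidence index for each weight, lowers it $O(\log T)$ times, and offers the best assortment for the current indices. It has regret $\tilde O(\sqrt{NT})$ and changes its assortment $O(N\log T)$ times. A single index update, however, can replace almost the whole shelf. Dong et al. proved that $\Psi_T^{(\mathrm{item})}=O(N^{1.5}\log T)$. They also observed that optimal assortments are planar *$k$-sets*, that is, $k$-element subsets of a point set that can be cut off by a line. Their Appendix C asks whether upper and lower bounds for $k$-sets carry over to AT-DUCB.

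**Our results.** We answer both halves of this question.

- For every $\delta>0$, AT-DUCB makes $O_\delta(NK^\delta\log T)$ item switches on every sample path (Theorem 4). More generally, keeping an assortment exactly optimal while weights decrease costs an amortized $K^{o(1)}$ switches per decrease (Theorem 5). This statement is *equivalent* to the near-linear bound on planar $k$-sets (Observation 9).
- The $k$-level of $n$ segments has complexity $O_\delta(nk^\delta\alpha(n))$, where $\alpha$ is the inverse Ackermann function (Theorem 8). The best earlier bound we know is $O(nk^{1/3}\alpha(n/k))$ (Dey, 1998).
- On some instances AT-DUCB makes $Ne^{\Omega(\sqrt{\log N})}$ item switches in expectation by time $N^{16}$ (Theorem 10).
- A near-linear bound also holds for nested category limits of bounded depth. For general matroid constraints, the worst-case cost at horizon $N^{16}$ is $\tilde\Theta(N^{4/3})$ (Theorem 13).

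The near-linear upper bounds use a 2026 preprint of Gu, through the single statement in Theorem 2(a). We quote that statement from Cao, Qi and Wang (2026, Section 1.1) and have not consulted the preprint itself. The range $\delta>1/4$ of Theorems 4–6, the $N^{4/3}$ bound and all our lower bounds are independent of it.

**Technical contributions.** A $k$-set bound concerns fixed lines, whereas AT-DUCB replaces a line at every update. Applying the bound separately between updates gives nothing. We instead cut time into a *constant* number of windows, discard from each window the items that do not move in it, and recurse. Replacements enter this recursion only additively. For it to work, the overlap between windows must be bounded in terms of the number of windows alone. We derive such a bound from the $k$-set bound by random sampling.

For the lower bound we cannot choose the indices, since random purchases produce them. We use items that nobody buys as a deterministic clock. Each clock item triggers the entry of the next, so their later updates are staggered. These updates move the estimated revenue in small steps through a prescribed line arrangement.

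**Related work.** Rusmevichientong, Shen and Shmoys (2010) described optimal assortments through line arrangements. Epoch-based optimism is due to Agrawal et al. (2019), and the $\Omega(\sqrt{NT})$ regret bound to Chen and Wang (2018). Dong et al. also give a separate algorithm, ESUCB, which has $O(N\log^2T)$ item switches but needs the horizon.

The $k$-set problem goes back to Erdős, Lovász, Simmons and Straus (1973). Dey's $O(nk^{1/3})$ bound was improved in 2026, by a small power (OpenAI, 2026) and to $O_\delta(nk^\delta)$ (Gu, 2026). The near-linear bound fails for pseudolines (arXiv:2612.34200). According to Cao et al., Gu deduces the $k$-set bound from a packing theorem of the same kind as our Lemma 3. We prove the reverse implication, and claim no priority for the packing statement itself.

Our recursion adapts the deletion and contraction method of Eppstein (1994) for offline spanning trees. Lemma 7 uses the sampling method of Clarkson and Shor (1989), as Agarwal et al. (1998) did for levels. The arrangement in Lemma 12 is a version of that of Tóth (2001), with the precision made explicit; see also Kovács and Tóth (2017). The matroid constructions follow Eppstein (1998).

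## 2. Warm-up: Optimal assortments and fixed lines

**Scores.** Given weights $\hat{\boldsymbol v}\ge0$ and a number $\theta$, call $\hat v_i(r_i-\theta)$ the *score* of item $i$. We have $R(S,\hat{\boldsymbol v})\ge\theta$ exactly when the scores in $S$ sum to at least $\theta$. This gives the following standard fact for any downward-closed family of feasible assortments.

**Observation 1.** *The optimal revenue $\theta(\hat{\boldsymbol v})$ is the unique solution of*
$$\max_{S\text{ feasible}}\ \sum_{i\in S}\hat v_i(r_i-\theta)=\theta, \tag{1}$$
*and the optimal assortments are the maximizers at that solution. The left side involves only items with $r_i>\theta$. Hence $\theta(\hat{\boldsymbol v})$ is nondecreasing in every weight.*

Like Dong et al., we break ties by a fixed priority order on the items. The assortment $S(\hat{\boldsymbol v})$ is built greedily from the items of positive score, in decreasing order of score.

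> **Algorithm 1: AT-DUCB** (Dong et al., 2020). Start with all $\hat v_i=1$. In epoch $\ell=1,2,\dots$, offer $S(\hat{\boldsymbol v})$ until a customer buys nothing. Let $T_i$ count the epochs in which $i$ was offered, and let $\bar v_i$ be its average number of purchases in them. Whenever $T_i$ reaches a power of two, set
> $$\hat v_i\leftarrow\min\Big\{\hat v_i,\ \bar v_i+\sqrt{\tfrac{48\bar v_i\ln(\sqrt N\ell+1)}{T_i}}+\tfrac{48\ln(\sqrt N\ell+1)}{T_i}\Big\}.$$

**Fixed lines.** Consider $n$ lines in general position, meaning that their slopes are distinct and no three are concurrent. Let $\mathrm{Top}_k(x)$ be the set of the $k$ highest lines at abscissa $x$. It is empty for $k\le0$ and contains all lines for $k\ge n$.

As $x$ increases, this set changes by *swaps* of one line for another, and it never returns to an earlier value. Each value is a $k$-set of the points (slope, intercept). The known bounds thus take the following form.

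**Theorem 2.**

(a) (Gu, 2026, Theorem 1.3.) *For every $\gamma>0$ and $1\le k\le n/2$, a planar set of $n$ points in general position has $O_\gamma(nk^\gamma)$ $k$-sets. In particular, every $\mathrm{Top}_k$ undergoes $O_\gamma(n^{1+\gamma})$ swaps.*

(b) (Dey, 1998.) *For any $w$ consecutive values of $k$, the sets $\mathrm{Top}_k$ undergo $O(n^{4/3}w^{2/3})$ swaps in total.*

Call a line *active* in an interval if it takes part in a swap of $\mathrm{Top}_k$ in the interior of that interval. The next lemma is proved in Appendix A.

**Lemma 3.** *For every $\beta>0$ there is a constant $C_\beta$ with the following property. For any $n$ lines in general position, any $k$, and any $b$ intervals with disjoint interiors, the numbers of active lines sum to at most $C_\beta b^\beta n$. For $\beta=1/4$ the proof uses only Theorem 2(b).*

## 3. Achieving $O(NK^\delta\log T)$ item switches

**Theorem 4.** *Let $\delta>0$. For every instance, every sequence of customer choices and every $T\ge2$, AT-DUCB satisfies*
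$$\Psi_T^{(\mathrm{item})}=O_\delta(NK^\delta\log T).$$

This follows from a deterministic statement.

**Theorem 5.** *Let $\hat{\boldsymbol v}^{(0)},\dots,\hat{\boldsymbol v}^{(m)}\ge0$ be weight vectors, each obtained from the previous one by lowering one coordinate. For every $\delta>0$,*
$$\sum_{t=1}^m\big|S(\hat{\boldsymbol v}^{(t-1)})\oplus S(\hat{\boldsymbol v}^{(t)})\big|=O_\delta\big((N+m)K^\delta\big).$$

To deduce Theorem 4, perform simultaneous updates one at a time. By the triangle inequality this can only increase the cost, and $m\le N(1+\log_2T)$.

Theorem 5 also applies to FH-DUCB, the fixed-horizon algorithm of Dong et al. For $T\ge N^4$ their analysis gives $O(N\log\log T)$ expected index updates. Its expected item switching cost is therefore $O_\delta(NK^\delta\log\log T)$.

**Sweeps.** A *sweep* with $n$ items, rank $k$ and $M\ge1$ steps consists of abscissas $x_0\le\dots\le x_M$ and an affine function $g_{i,t}$ for every item $i$ and time $t$. A *replacement* is a pair $(i,t)$ with $g_{i,t}\ne g_{i,t-1}$. Let $S_t$ hold the $k$ items with the largest values $g_{i,t}(x_t)$, with ties broken by a fixed priority order. The *cost* of the sweep is $\sum_t|S_{t-1}\oplus S_t|$.

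**Theorem 6.** *For every $\delta>0$, a sweep with $n$ items, $M$ steps and $m$ replacements has cost $O_\delta(M^\delta(n+m))$.*

*Proof.* A *window* $W$ is a set of consecutive times. An item is active in $W$ if it lies in some, but not all, of the sets $S_t$ with $t\in W$. Let $a(W)$ count the active items. Let $m(W)$ count the replacements between consecutive times of $W$.

Lemma 3 applies to any sweep without replacements. Indeed, tiny shifts of the intercepts realize the priority order. A further perturbation gives general position without changing the order at any $x_t$.

Fix $0<\beta<\delta$, taking $\beta=1/4$ if $\delta>1/4$. Fix an integer $b$ such that $\lambda:=b^\delta\ge\max\{2,\,2C_\beta b^\beta\}$. We claim that if $W$ is cut into windows $W_1,\dots,W_b$, with neighbors sharing an endpoint, then
$$\sum_{j=1}^ba(W_j)\le\lambda\,a(W)+2b\,m(W). \tag{2}$$

Discard the items that are inactive in $W$. Among the remaining items, $S_t$ selects the top $k'$, for some $k'$ that is constant on $W$. Let $u\le m(W)$ be the number of remaining items that are replaced during $W$. Let $Z$ be the set of the other remaining items, whose lines are fixed on $W$. Ranking within $Z$ only, we have
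$$\mathrm{Top}^Z_{k'-u}(x_t)\ \subseteq\ S_t\cap Z\ \subseteq\ \mathrm{Top}^Z_{k'}(x_t)\qquad(t\in W).$$
An item that is active in $W_j$ is therefore of one of three kinds:

1. one of the $u$ replaced items;
2. one of the at most $u$ items of $\mathrm{Top}^Z_{k'}\setminus\mathrm{Top}^Z_{k'-u}$ at the first time of $W_j$;
3. an item active in $W_j$ for $\mathrm{Top}^Z_{k'-u}$ or for $\mathrm{Top}^Z_{k'}$.

Summed over $j$, the first two kinds contribute at most $2bu$. By Lemma 3, the third contributes at most $2C_\beta b^\beta|Z|\le\lambda a(W)$. This proves (2).

Pad the sweep with idle steps until it has $b^h<bM$ steps, and cut it recursively into $b$ equal parts. Let $A_j$ be the sum of $a(W)$ over the windows of depth $j$. Then $A_0\le n$, and (2) gives $A_{j+1}\le\lambda A_j+2bm$. A window of depth $h$ is a single step, so the cost equals
$$A_h\le\lambda^h(n+2bm)\le(bM)^\delta(n+2bm).\qquad\square$$

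**Replacing the length by the rank.** Let $U$ be a set of items, and let $m_U$ count their replacements. At each time with $U\cap S_t\ne\emptyset$, call the highest item of $U$ its *leader*. Let $c(U)$ be the number of changes in the resulting sequence of leaders.

**Lemma 7.** *Consider a sweep with $1\le k\le n$ and at most one replacement per step. Suppose that $\Lambda\ge1$ and $c(U)\le\Lambda(|U|+m_U)$ for every $U$. Then the cost is $O_\delta(\Lambda(n+m)k^{3\delta})$. If every step contains a replacement, the cost is $O_\delta(\Lambda(n+m)k^{\delta})$.*

*Proof.* Cut the sweep from the left into windows that share endpoints. Close a window as soon as it contains $k$ replacements or the union of its sets $S_t$ has at least $8k$ items. In the second case call it *full*. Each union has at most $9k$ items, and at most $m/k+1$ windows are not full.

Put each item into $U$ independently with probability $p=1/(2k)$. A given member of $S_t$ is the leader at time $t$ with probability at least $p(1-p)^{k-1}\ge1/(4k)$. In expectation, a full window thus has at least two distinct leaders, and hence at least one change of leader. So the number of full windows is at most $\mathbb E\,c(U)\le\Lambda(n+m)/(2k)$. In all there are $O(\Lambda(n+m)/k)$ windows.

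Apply Theorem 6 to each window, restricted to its union. If every step contains a replacement, the window has at most $k$ steps and costs $O_\delta(k^{1+\delta})$.

In general, keep only the first time of the window and the times at which $S_t$ changes. Between two replacements each pair of items reverses its order at most once, so $O(k^3)$ times remain. The window then costs $O_\delta(k^{1+3\delta})$. $\square$

**Upper bounding the item switching cost.** We can now return to assortments.

*Proof of Theorem 5.* Put $x_t=-\theta(\hat{\boldsymbol v}^{(t)})$, which is nondecreasing by Observation 1. Put $g_{i,t}(x)=\hat v_i^{(t)}(r_i+x)$. Add $K$ dummy items whose lines are identically zero and which win ties against real items. The real items among the top $K$ are then exactly $S(\hat{\boldsymbol v}^{(t)})$. It remains to verify the hypothesis of Lemma 7 with $\Lambda=2$.

Call each successive line of an item a *version*, and record the leaders of $U$ by their versions. Suppose that a version $g$ leads at times $t_1,t_3$ and another version $g'$ leads at times $t_2,t_4$, where $t_1<t_2<t_3<t_4$. Both are current at $t_2$ and $t_3$. So $g'$ beats $g$ at $x_{t_2}$, and $g$ beats $g'$ at $x_{t_3}$.

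We show that $g$ also beats $g'$ at $x_{t_1}$. Let $i$ be the item of $g'$. We know that $g$ beats $g_{i,t_1}$ there.

- If $i$ is a dummy or $r_i+x_{t_1}\ge0$, then $g'(x_{t_1})\le g_{i,t_1}(x_{t_1})$, because weights only decrease.
- Otherwise $i$ is real and $g'(x_{t_1})\le0$. Since $g$ is in the top $K$, it is positive there or is a dummy.

Thus $g$ beats $g'$ at two abscissas and loses at one between them, which is impossible for affine functions.

A sequence on $s$ symbols with no alternation $g,g',g,g'$ has at most $2s-1$ constant runs; this is the Davenport–Schinzel bound of order two. Here $s\le|U|+m_U$. $\square$

**Levels of segments.** The *$k$-level* of a set of nonvertical segments follows the $k$-th highest segment, wherever one exists. Its complexity is its number of pieces.

**Theorem 8.** *For every $\delta>0$, the $k$-level of $n$ segments in general position has complexity $O_\delta(nk^\delta\alpha(n))$.*

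*Proof.* Make each segment an item. Over its $x$-range, give it its supporting line. Elsewhere, give it a private horizontal line below all the segments. Take one abscissa in each gap between consecutive endpoints or crossings. This is a sweep with at most $2n$ replacements.

The leader of $U$ lies on the upper envelope of $3|U|$ segments. Hence $c(U)=O(|U|\alpha(n))$ (Hart and Sharir, 1986). Each piece of the level ends at the abscissa of an endpoint, or at a change of the top $k-1$ or the top $k$ items. Apply Lemma 7 to these two ranks, with $\delta/3$ in place of $\delta$. $\square$

**The converse.** Call lines $g_i(x)=v_ix+z_i$ *normalized* if $v_i\in[\frac12,1]$ and $z_i\in[1,2]$. Any finite family can be normalized without changing its vertical order. Rescale the relevant $x$-range to $[0,1]$, multiply all lines by a small positive constant, and add $\frac34x+\frac32$ to each.

**Observation 9.** *If Theorem 5 holds with an exponent $\delta<1$, then $n$ points in general position have $O(n^{1/(1-\delta)})$ $k$-sets.*

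*Proof.* Take $n$ normalized lines for which $\mathrm{Top}_k$ has $X\ge n$ swaps, all in $(0,1)$. Make $d=\lceil X/n\rceil$ items from each line, with weight $v_i$ and reward $\frac14+\eta z_i/v_i$, where $\eta>0$ is tiny. At $\theta=\frac14-\eta x$ such an item has score $\eta g_i(x)$. Let $\eta H(x)$ be the sum of the $dk$ largest scores.

Add one item of reward $1$ and set $K=dk+1$. Giving this item the weight $(\theta-\eta H(x))/(1-\theta)$ makes $\theta$ the solution of (1), and this weight decreases in $x$. So $X$ decreases produce $2dX$ item switches. Theorem 5 gives $X^2/n=O(X^{1+\delta})$. Apply this to the $k$-sets cut off from above and from below. $\square$

## 4. Lower bounding the number of item switches

**Theorem 10.** *There is $c>0$ such that, for every large $N$, some instance with $N$ items and a capacity constraint forces AT-DUCB to have*
$$\mathbb E\big[\Psi_T^{(\mathrm{item})}\big]\ge Ne^{c\sqrt{\log N}}\qquad\text{for all }T\ge N^{16}.$$

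The proof uses two lemmas, both proved in Appendix B. The first makes the algorithm traverse a given arrangement. We state it for matroids so that we can reuse it in Section 5.

**Lemma 11.** *Let $N$ be large. Let $\mathcal M$ be a matroid of rank $k$ on at most $N/3$ elements, with normalized weights $g_i(x)$. Let $I_0<\dots<I_b$ be disjoint closed subintervals of $[0,1]$, each of length at least $600/k$. Suppose that $B_j$ is the unique maximum-weight base whenever $x\in I_j$ and each weight is perturbed by at most $N^{-2}$. Then there is an $N$-item instance on which AT-DUCB satisfies*
$$\mathbb E\big[\Psi_{N^{16}}^{(\mathrm{item})}\big]\ge\frac12\sum_{j=1}^b|B_{j-1}\oplus B_j|.$$
*Its constraint is $\mathcal M$ together with some unconstrained items. If $\mathcal M$ is uniform, the capacity constraint $K=2k+1$ can be used instead.*

**Lemma 12.** *For every $h\ge3$ there are $n_0\le4^{h^2+1}$ normalized lines, a rank $k_0\ge1$, and disjoint closed subintervals of $[0,1]$ of length $2^{-O(h^2)}$ such that:*

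1. *on each interval, the $k_0$-th highest line exceeds the next by at least $2^{-O(h^2)}$;*
2. *$\mathrm{Top}_{k_0}$ differs on at least $2^hn_0/4$ pairs of consecutive intervals.*

*Proof of Theorem 10.* Take $h=\lfloor c'\sqrt{\log N}\rfloor$. For small $c'>0$ we have $n_0\le N^{1/4}$, and the lengths and gaps in Lemma 12 are at least $N^{-1/4}$. Make $d=\lfloor N/(3n_0)\rfloor$ copies of each line, and use the uniform matroid of rank $k=dk_0\ge N^{3/4}/6$. The hypotheses of Lemma 11 hold, and
$$\sum_j|B_{j-1}\oplus B_j|\ge2d\cdot2^hn_0/4\ge2^hN/12.$$
Finally, the cost is nondecreasing in $T$. $\square$

## 5. Beyond a single capacity constraint

AT-DUCB is defined in the same way when the feasible assortments are the independent sets of a matroid. Two cases are natural in retail. A *laminar* constraint of depth $D$ limits the number of items in each of several categories. Any two categories are nested or disjoint, and each item lies in at most $D$ of them. A *transversal* constraint requires the offered items to be assigned to distinct slots that fit them.

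**Theorem 13.** *AT-DUCB has the following item switching costs.*

(a) *Under a laminar constraint of depth $D$, the cost is $O_{D,\delta}(N^{1+\delta}\log T)$ for every $\delta>0$.*

(b) *Under any matroid constraint, the cost is $O(N^{4/3}\log T)$.*

(c) *For every large $N$, some instance with a transversal constraint has expected cost $\Omega(N^{4/3})$ at $T=N^{16}$.*

The proof is in Appendix C.

## 6. Conclusion

Under a capacity constraint, exact optimism needs $NK^{o(1)}\log T$ item switches, and the factor $K^{o(1)}$ cannot be replaced by a polylogarithm. We have not determined the precise growth of this factor. Our lower bounds also use only one pass through an arrangement. It remains open whether, in expectation, the overhead multiplies $\log T$ at arbitrarily long horizons or is merely added to $O(N\log T)$.

# Appendix

## A. Proof of Lemma 3

**The exponent $1/4$.** If $b>n^{4/3}$, Theorem 2(b) with $w=1$ suffices. Otherwise put $w=\lceil nb^{-3/4}\rceil$. By averaging, there is $u\in[w]$ such that $\mathrm{Top}_{k-u}$ and $\mathrm{Top}_{k+u}$ together undergo $O(n^{4/3}w^{-1/3})$ swaps.

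A line that is active in an interval either starts it with rank in $(k-u,k+u]$, or enters that range through one of these swaps. The total is therefore at most $2bw+O(n^{4/3}w^{-1/3})=O(nb^{1/4})$.

**Every positive exponent.** Fix $0<\gamma\le1/4$. By Theorem 2(a), there is $A\ge1$ such that any $\mathrm{Top}_k$ of any $s$ lines has at most $As^{1+\gamma}$ swaps. We claim that if $q$ intervals with disjoint interiors each have at least $w\ge1$ active lines, then
$$qw\le(64A)^2\,nq^{2\gamma}. \tag{3}$$
Given (3), the $j$-th largest number of active lines is $O_\gamma(nj^{2\gamma-1})$. Summing over $j\le b$ proves the lemma with $\beta=2\gamma$.

Put $d=(64A)^4q^{4\gamma}$. Since $(qd)^\gamma\le64Aq^{2\gamma}$, it suffices to prove
$$qw\le64An(qd)^\gamma. \tag{4}$$
We may assume $n<qw$. If also $w<d$, counting swaps gives $qw\le2An^{1+\gamma}\le2An(qd)^\gamma$. So assume $w\ge d$.

*Choosing intervals.* Scan the swaps from the left, and close a run as soon as it involves at least $w$ lines. This greedy rule produces at least $q$ runs. We obtain abscissas $x_0<\dots<x_q$, avoiding all crossings, such that each $(x_{j-1},x_j)$ has between $w$ and $w+1\le2w$ active lines.

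For each line $g$ active in the $j$-th interval, choose a *witness* $x_{j,g}$ in that open interval. It avoids all crossings, and $g$ has rank exactly $k$ there.

*Sampling.* Put each line into a sample $U$ independently with probability $p=d/w$. Let $Y(x)=|U\cap\mathrm{Top}_k(x)|$. For a fixed $x\in[x_{j-1},x_j]$, the difference $Y(x)-Y(x_{j-1})$ is a signed sum of at most $2w$ independent indicators, with equally many of each sign. It has mean zero and variance at most $2d$.

Call $(j,g)$ *good* if $g\in U$ and $|Y(x_{j,g})-Y(x_{j-1})|\le3\sqrt d$. By Chebyshev's inequality, this difference is at most $2\sqrt d$ with probability at least $1/2$. Forcing $g$ into $U$ changes it by at most one. The expected number of good pairs is thus at least $qwp/2=qd/2$.

*Balancing.* Let $\Delta_j=Y(x_j)-Y(x_{j-1})$. Add $|\Delta_j|$ almost vertical lines at abscissa $x_j$, descending if $\Delta_j>0$ and ascending otherwise. Choose them generically, and so steep that at every witness each lies above or below all the original lines. Let $U^+$ consist of $U$ and these lines.

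Let $k'$ be $Y(x_0)$ plus the total number of descending lines. At a witness in the $j$-th interval, exactly $k'-Y(x_{j-1})$ added lines lie above the original ones. Hence a sampled line $g$ has rank
$$k'+Y(x_{j,g})-Y(x_{j-1})$$
in $U^+$ at its witness.

For a good pair, this rank lies in the band of at most $7\sqrt d$ ranks within $3\sqrt d$ of $k'$. The line is then in the band at the first witness of the interval, or it enters the band later in the interval. Each entry is a swap at one of the two boundaries of the band. So there are at most $7q\sqrt d+2A|U^+|^{1+\gamma}$ good pairs.

*Comparing the counts.* By Minkowski's inequality,
$$\big(\mathbb E|U^+|^2\big)^{1/2}\le\nu:=2dn/w+2q\sqrt d\le4qd.$$
Since $7\sqrt d\le d/4$, we get $qd/4\le2A\nu^{1+\gamma}\le4A\nu(qd)^\gamma$. Equivalently,
$$1\le32A(qd)^\gamma\Big(\frac n{qw}+\frac1{\sqrt d}\Big).$$
The second term on the right is at most $32Aq^\gamma d^{-1/4}=1/2$. This proves (4). $\square$

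## B. Lower bound proofs

### B.1 Proof of Lemma 11

The elements of $\mathcal M$ become the *main* items. The main item with line $g_i(x)=v_ix+z_i$ has true weight $v_i$; we set its reward below.

We add $k+1$ unconstrained *auxiliary* items of true weight zero: one *driver* and $k$ *clocks*. The weight $N^{-20}$ would also do, since with high probability none would be bought in the epochs we consider. We pad the instance to $N$ items with unconstrained items of reward zero, which are never offered.

Let $\bar N$ be the least power of two that is at least $N$. Put
$$\varepsilon=N^{-3},\qquad L_0=\bar N^8,\qquad q=\bar N^{10},\qquad L_1=\bar N^{12},\qquad L_2=\bar N^{14}.$$

**Starting the clocks.** Suppose an auxiliary item is offered in exactly the epochs after epoch $e$. After its update at count $t$, its index is $\min\{1,u(e,t)\}$, where
$$u(e,t)=48\ln\big(\sqrt N(e+t)+1\big)/t.$$
This holds because $\frac12u(e,t)\le u(e,2t)\le\frac23u(e,t)$ for large $N$.

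The driver has reward $1$ and is always offered. We choose rewards $r_1>\dots>r_k$ so that clock $c$ is offered in exactly the epochs after
$$e_c=L_1+(c-1)q.$$

To choose $r_c$, consider the deterministic run with only the driver and clocks $1,\dots,c-1$. At the end of epoch $e_c$, the index of an offered item strictly decreases. That item is the driver if $c=1$, and clock $c-1$ otherwise. So the solution of (1) strictly decreases. Choose $r_c$ strictly between its old and new values.

By Observation 1, whether $\theta<r_c$ depends only on items of larger reward. Clock $c$ therefore has the required schedule, whatever items of smaller reward we add.

Put $\rho=u(0,L_1)$ and $\omega=u(0,L_2)=O(\rho/N^2)$. We have $r_1\le u(0,L_1/2)\le2\rho$. Up to epoch $2L_1$, the driver alone ensures $\theta\ge\rho/(1+\rho)$. Hence every clock has $r_c\in[\rho/2,2\rho]$.

**The periods.** For $0\le c\le k$, let *period $c$* consist of the $q$ epochs that follow epoch $L_2+L_1+(c-1)q$. The auxiliary indices are constant within each period, and the driver's index is $\omega$. Between periods $c-1$ and $c$, the only auxiliary update is that of clock $c$. Its index falls from $(2+o(1))\omega$ to $(1+o(1))\omega$. No auxiliary index falls below $\omega$ before the periods end.

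Using the indices of period $c$, define
$$\phi_c(\theta)=\theta-\sum_{i\text{ auxiliary}}\hat v_i(r_i-\theta).$$
This is an affine function with slope in $[1,2]$.

Let $H(x)$ be the maximum weight of an independent set of $\mathcal M$ under the weights $g_i(x)$. Put $\eta=\omega\rho/100$, and define $\bar\theta$ by $\phi_0(\bar\theta)=\eta H(0)$. Then $0<\bar\theta=O(\omega)$.

Give main item $i$ the reward $\bar\theta+\eta z_i/v_i$. This is $O(\omega)$, so it is below every clock reward. At $\theta=\bar\theta-\eta x$, the item's score under the algorithm's index is $\eta(\hat v_i/v_i)g_i(x)$.

Now define
$$G_c(x)=H(x)-\phi_c(\bar\theta-\eta x)/\eta.$$
This function is strictly increasing, and on $[-1,\infty)$ its slopes lie in $[k/2,3k]$. Let $x_c$ be its root, so that $x_0=0$.

For $x\in[0,1]$, the difference $G_{c-1}(x)-G_c(x)$ is the drop in the index of clock $c$, multiplied by $(r_c-\theta)/\eta$. It lies in $[33,300]$. So as long as $x_{c-1}\le1$,
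$$11/k\le x_c-x_{c-1}\le600/k.$$
The roots therefore pass $1$ within $k$ periods, and every interval $I_j$ contains one of them.

**The good event.** The purchase counts of item $i$ in the epochs that offer it are i.i.d. geometric variables (Agrawal et al., 2019). They have mean $v_i$, variance at most $2$, and second moment at most $3v_i$. Let $\mathcal E$ be the event that, over the first $2L_2$ epochs:

1. every main item has $\hat v_i\ge v_i$;
2. every main item with $T_i\ge L_0$ has $\hat v_i\le(1+\varepsilon)v_i$;
3. fewer than $N^{16}$ time steps elapse.

Suppose condition 1 first fails for item $i$ at count $t$. With $y=24(\ln N)/t$, we then have $v_i-\bar v_i>\sqrt{\bar v_iy}+y$, and so $(v_i-\bar v_i)^2>v_iy$. The lower-tail bound for nonnegative variables is $\Pr[\bar v_i\le v_i-s]\le e^{-ts^2/(6v_i)}$. It bounds the probability of this failure by $N^{-4}$. There are $O(N\log N)$ pairs $(i,t)$.

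For condition 2, the confidence bonus at counts $t\ge L_0$ is less than $\varepsilon/4$. Chebyshev's inequality gives $\Pr[\bar v_i>v_i+\varepsilon/4]\le32/(\varepsilon^2t)$. Summed over items and over powers of two $t\ge L_0$, this is $O(1/N)$. Since $v_i\ge\frac12$, the total error $\varepsilon/2$ is at most $\varepsilon v_i$.

An epoch has expected length at most $N+1$. By Markov's inequality, condition 3 fails with probability $O(1/N)$. Thus $\Pr[\mathcal E]\ge1/2$.

**The offered assortments.** Assume $\mathcal E$, and consider a period $c$ with $x_c\in I_j$. In an epoch of this period, write the solution of (1) as $\theta=\bar\theta-\eta x$. Let $\hat H(x)$ be the analogue of $H(x)$ for the weights $(\hat v_i/v_i)g_i(x)$. Equation (1) says that
$$G_c(x)=H(x)-\hat H(x).$$
Since $\hat H\ge H$, we get $x\le x_c\le1$.

At most $NL_0<q$ epochs offer a main item with $T_i<L_0$. So some epoch of this period offers none. In that epoch, $\hat H(x)\le(1+\varepsilon)H(x)\le H(x)+3k\varepsilon$. It follows that $x\ge x_c-6\varepsilon$.

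All main scores are then positive, so the offered main items form a maximum-weight base for the optimistic weights. This base remains optimal if we lower the weights of the unoffered items to $g_i(x)$. The resulting weights are within $9\varepsilon<N^{-2}$ of $g_i(x_c)$, so the base is $B_j$.

On $\mathcal E$, the algorithm thus offers $B_0,\dots,B_b$ in this order. The triangle inequality gives the stated bound.

**The capacity constraint.** Let $\mathcal M$ be uniform. On $\mathcal E$, we have $\theta\ge\bar\theta-\eta$ until the end of the last period used above. Every main score is therefore at most $5\eta=\omega\rho/20$.

Whenever some main score is positive, we have $\theta=O(\omega)$. All $k+1$ auxiliary scores are then at least $\omega\rho/4$. Hence the offered set always consists of the largest positive scores, up to $2k+1$ of them. By Observation 1, the run under capacity $2k+1$ is the same up to that time. $\square$

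### B.2 Proof of Lemma 12

**The construction.** Put $a=4^h$ and $w_j=a^{-3j}$. We build multisets of lines $\mathcal L_0,\dots,\mathcal L_h$ and a tree of depth $h$.

A node of depth $j$ is a pair $(P,Q)$ of lines in $\mathcal L_j$. Their slopes are consecutive multiples of $2^{-j}$ in $[0,1]$, with $Q$ the steeper. We identify the node with their crossing point. The two lines $y=0$ and $y=x$ form $\mathcal L_0$ and the root.

At a node of depth $j<h$, use the coordinates
$$\xi=(y-P(x))/w_{j+1},\qquad\zeta=(y-Q(x))/w_{j+1}.$$
The *middle line* of the node is $\xi+\zeta=a+\frac12$. Its slope is an odd multiple of $2^{-j-1}$.

Let $\mathcal L_{j+1}$ consist of these middle lines and the translates $g+uw_{j+1}$, for all $g\in\mathcal L_j$ and $u\in[a]$. We call these translates, and their later translates, *descendants* of $g$. The children of $(P,Q)$ are the $2a$ crossings of its middle line with the translates of $P$ and $Q$.

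A child is displaced horizontally by $2^jw_{j+1}(\xi-\zeta)$, where $\xi-\zeta$ runs over the half-integers in $(-a,a)$. Its vertical displacement is at most $2^haw_{j+1}$. Summing geometric series gives three facts:

- siblings of depth $j$ are at least $w_j$ apart horizontally;
- descendants of a node of depth $j$ lie within $w_j/a$ of it in each coordinate;
- descendants of a line of $\mathcal L_j$ lie within vertical distance $w_j/a$ of it.

In particular, the leaves under any node are consecutive from left to right.

**Native lines.** Call a line *native* to a node if it is, or descends from, a root line or the middle line of a proper ancestor. We claim two things for every node of depth $j$. First, every native line of $\mathcal L_j$, other than the node's own two, misses it vertically by at least $w_j/2$. Second, the number $\kappa_j$ of these lines above it depends only on $j$.

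We use induction. Passing to a child, the translates of these other lines stay on the same side, at distance at least $w_j/2-3w_j/a\ge w_{j+1}/2$. Among the translates of $P$ and $Q$, exactly one passes through the child. The rest miss it by at least $w_{j+1}/2$, and exactly $a$ lie above it. Thus $\kappa_{j+1}=a\kappa_j+a$, and the claim follows.

**Other lines.** Let $g\in\mathcal L_h$ be, or descend from, the middle line of a node $\nu$. Let $\mu$ be a proper ancestor of $\nu$, of depth $j$. Let $\mu'$ be the child of $\mu$ on the path to $\nu$.

The line $g$ passes within vertical distance $3w_{j+1}/a$ of $\mu'$. Its slope differs from that of the middle line of $\mu$ by some $s$ with $|s|\ge2^{-h}$. So the signed height of $g$ above a leaf under another child $\mu''$ of $\mu$ is within $5w_{j+1}/a$ of $s(x_{\mu''}-x_{\mu'})$. Since $2^{-h}>5/a$, this height is nonzero. Its sign depends only on whether $\mu''$ lies to the left or to the right of $\mu'$.

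Consequently, as we scan the leaves from left to right, the property "$g$ is above the leaf and is not native to it" changes at most $2h$ times. The number of such lines $g$ is
$$\sum_{j<h}(2a)^ja^{h-j-1}<2^ha^{h-1}.$$
The number of lines above the current leaf therefore has total variation at most $2h\,2^ha^{h-1}\le a^h$.

Cancel each change by adding steep lines through the midpoint of the two leaves involved, as in Appendix A. There are now $n_0\le4a^h$ lines. Each of the $2^ha^h$ leaves lies on exactly two of them, and has the same number $\kappa$ of lines above it. Put $k_0=\kappa+1$.

**Precision.** All coefficients and leaf coordinates can be taken to be multiples of $1/D$ with absolute value at most $D$, where $D=2^{O(h^2)}$. A line that misses a leaf then misses it by at least $D^{-2}$.

On each side of each leaf, take the interval of abscissas at distance between $D^{-5}$ and $2D^{-5}$ from it. There the two lines through the leaf have ranks $k_0$ and $k_0+1$, and they differ by at least $D^{-6}$. Their order is opposite on the two sides. Normalization loses only a further factor $D^{O(1)}$. $\square$

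## C. Proof of Theorem 13

For (a) and (b), split the updates into $O(\log T)$ blocks of at most $N$ updates each. Use the abscissas and lines from the proof of Theorem 5, without dummies. Let $B_t$ be the greedy base on all items.

The indices are positive, so the offered assortment is $B_t\cap\{i:r_i>\theta(\hat{\boldsymbol v}^{(t)})\}$. The second set only grows, so it accounts for at most $N$ switches in total. It remains to bound $\sum_t|B_{t-1}\oplus B_t|$ within one block.

**Proof of (a).** The greedy base can be computed in $D$ stages, starting from the innermost categories. The categories of one stage are disjoint, and each keeps its best surviving items, up to its limit. Represent an eliminated item by a horizontal line below all scores. Each category then performs a sweep with at most $N$ steps.

Let $m_j$ count the replacements in the input to stage $j$, so that $m_1\le N$. An item's output line changes only if its input line changes or it enters or leaves the top set of its category. By Theorem 6 with exponent $\delta/D$,
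$$N+m_{j+1}=O_{D,\delta}\big(N^{\delta/D}(N+m_j)\big).$$
The cost of the block is at most $m_{D+1}=O_{D,\delta}(N^{1+\delta})$.

**Proof of (b).** Dey (1998) proved that a matroid on $n$ elements with affine weights in general position undergoes $O(n^{4/3})$ exchanges of its optimal base. We reduce a block to this setting.

Perturb the lines and abscissas, preserving all orders, so that there are no ties and the $x_t$ strictly increase. The block has at most $2N$ versions. Replace each item by parallel elements, one for each of its versions. Then replace each version by three elements in series. In the new matroid, a set is independent when its complete triples belong to distinct items that form an independent set.

Weight each triple by the version's line, one steep ascending line and one steep descending line. Choose the steep lines so that the minimum of the triple at $x_t$ is the version's value while that version is current. At all other $x_t$, the minimum should lie below the values of all versions.

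At $x_t$, the greedy algorithm completes exactly the triples of the current versions of items in $B_t$. So each item switch changes the membership of one of that item's elements. The new matroid has at most $6N$ elements, and their lines are fixed. After a generic perturbation, Dey's bound gives $O(N^{4/3})$ switches.

**Proof of (c).** Let $s\ge2$ and $\epsilon=1/(16s^2)$. Take the $2s^3$ *shared* lines
$$g_{a,z}(x)=ax+z-\epsilon a^2,\qquad a\in[s],\quad z\in\{1-s^2,\dots,s^2\}.$$
There is one slot for each $(i,y)\in[s]\times[s^2]$. It fits the lines $g_{a,y-ai}$ for $a\in[s]$, and two private lines $y-1\pm4s(x-i)$. This defines a transversal matroid of rank $s^3$ on $4s^3$ elements.

For $i,a_0\in[s]$, consider the interval of abscissas $x=i+2\epsilon t$ with $|t-a_0|\le\frac14$. On this interval,
$$g_{a,y-ai}(x)=y+\epsilon t^2-\epsilon(a-t)^2,$$
while the private lines of slot $(i,y)$ are at most $y-\frac14$. So this slot prefers $g_{a_0,y-a_0i}$, with margin at least $\epsilon/2$. A slot in another column $i'$ has $|x-i'|>\frac12$. It prefers one of its private lines, with margin at least $\frac12$.

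These favorites are all distinct, so they form the unique optimal base. They still do so after any perturbation smaller than $\epsilon/4$. Passing from $a_0$ to $a_0+1$ changes $2s^2$ elements, so the total change is at least $2s^3(s-1)$.

Normalize the lines on the range $[0,s+1]$. The intervals now have length at least $1/(32s^3)$, and the margins are $\Omega(s^{-4})$. Take the direct sum of $32\cdot600$ copies, so that its rank $k$ satisfies $600/k=1/(32s^3)$. Choose $s=\Theta(N^{1/3})$ so that there are at most $N/3$ elements.

Lemma 11 now gives expected cost $\Omega(s^4)=\Omega(N^{4/3})$. Giving each unconstrained item a private slot keeps the matroid transversal. $\square$
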